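# The shallow Hardware Efficient Ansatz on area-law data: a superpolynomial copy advantage begins in three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Leone, Oliviero, Cincio and Cerezo proposed that a shallow Hardware Efficient Ansatz (HEA) could achieve a quantum advantage on data obeying an area law of entanglement. Later work suggested that classical surrogates can replace such circuits. We show that, for single-qubit observables and with cost counted in copies of the data, the answer depends on the lattice dimension $d$. For each fixed $d\ge3$ we construct classification tasks on pure $n$-qubit states with a strict area law. A logarithmic-depth brickwork HEA, started from Haar-random gates, learns them in two sweeps of gate-by-gate optimization, in polynomial time. In contrast, $n^{\Omega(\log^{d-2}n)}$ copies are needed by any surrogate that first measures each data state separately, with arbitrary single-copy measurements, and then uses fully adaptive single-qubit measurements. This bound uses no complexity assumption, and its exponent is optimal up to a constant. Indeed, for any data with a Rényi area law of index below one, $2^{O(\log^{d-1}n)}\operatorname{poly}(n)$ classical shadows per state determine the whole landscape to inverse-polynomial accuracy. Such data therefore allow no superpolynomial copy advantage for $d\le2$.

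## 1 Introduction

Variational Quantum Machine Learning (QML) processes quantum data with a circuit whose gates are tuned by a classical optimizer. The simplest choice of circuit is the Hardware Efficient Ansatz (HEA) [1], which places trainable gates between neighboring qubits and assumes nothing about the problem. Deep, randomly initialized HEAs have barren plateaus [2], while logarithmic depth and local measurements can avoid them [3].

Leone, Oliviero, Cincio and Cerezo asked what such shallow circuits are good for [4]. Working in one dimension, they showed that scrambled inputs flatten the landscape, and noted that inputs with a known matrix product description can be simulated. They then pointed to a "Goldilocks" regime between the two: area-law states without an efficient classical description, whose existence is due to Ge and Eisert [5]. They left open whether an advantage occurs there.

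The evidence since then has been mostly negative. A shallow one-dimensional HEA can be trained entirely on classical shadows [6, 7]. In any dimension, most randomly drawn circuits can be approximated from few-body information about their input [8]. More broadly, it has been argued that the structure which removes barren plateaus tends to permit classical simulation after an initial round of measurements [9].

Here we show that the Goldilocks regime exists, and we find the dimension at which it begins. Our results concern brickwork HEAs of depth $D$ on a $d$-dimensional lattice, with single-qubit observables.

1. For data with a Rényi area law of index below one, $2^{O(D^{d-1})}\operatorname{poly}(D/\epsilon)$ classical shadows of a state determine all outputs of the HEA to accuracy $\epsilon$ (Theorem 1).
2. For $d\ge2$ we construct tasks with strictly area-law data on which gate-by-gate training from Haar-random gates succeeds in time $\operatorname{poly}(n,2^D)$ (Theorem 2).
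3. Some of these tasks cost $2^{\Omega(D^{d-1})}$ copies in total for any learner that uses single-copy measurements of each state separately, followed by adaptive single-qubit measurements (Theorem 3).

At logarithmic depth, the gap between the last two bounds is superpolynomial for $d\ge3$. The first bound excludes such a gap for $d\le2$. The tasks are designed for the proof, but the circuit, its initialization and the optimizer are all problem-agnostic.

## 2 Framework

### 2.1 Quantum Machine Learning

**Definition 1 (Classification task).** A sample consists of a pure $n$-qubit state $|\psi_s\rangle$, a single-qubit Pauli operator $O_s$ called its *question*, and a label $y_s=\pm1$. The learner receives the questions and labels of a training set $\mathcal S$, and copies of its states. It must predict the label of a fresh sample from its question and copies of its state.

A circuit $U(\boldsymbol\theta)$ predicts by measuring $O_s$ at its output. It is trained with the linear loss called the hinge loss in Ref. [4]:

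$$
L(\boldsymbol\theta)=-\frac1{|\mathcal S|}\sum_s y_sL_s(\boldsymbol\theta),\qquad
L_s(\boldsymbol\theta)=\langle\psi_s|U^\dagger(\boldsymbol\theta)O_sU(\boldsymbol\theta)|\psi_s\rangle .
$$

We write $\sigma^1,\sigma^2,\sigma^3$ for $X,Y,Z$, and $\|\cdot\|$ for the operator norm. The normalized Hilbert–Schmidt product is $\langle A,B\rangle=\operatorname{Tr}[A^\dagger B]/\operatorname{Tr}[\mathbb 1]$, with norm $\|\cdot\|_2$.

### 2.2 Hardware Efficient Ansatz

The $n=\ell^d$ qubits sit on the periodic lattice $\mathbb Z_\ell^d$, with $\ell$ even. The circuit has $R$ rounds of $d$ layers each, so its depth is $D=dR$. We assume $\ell\ge4R$.

For $0\le r<R$ and $1\le\mu\le d$, layer $dr+\mu$ applies a gate to every pair $\{z,z+e_\mu\}$ with $z_\mu\equiv r \pmod 2$. Each gate is an independently trainable element of $\mathrm U(4)$. The HEA is *shallow* if $d$ is fixed and $R=\Theta(\log n)$.

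We train by optimizing one gate at a time, as in unitary block optimization [10].

**Algorithm 1 (Sweeps with tolerance $\lambda$).**

1. Draw every gate independently from the Haar measure.
2. Visit the gates layer by layer, from input to output. Replace each by any gate whose loss is within $\lambda$ of the minimum over that gate, with the other gates fixed.
3. Repeat step 2 once.

Each update is efficient. The loss is linear in the Pauli transfer matrix of one gate, so its dependence on that gate is determined by its values at no more than 256 fixed gates. Each value is estimated by running single shots on random samples. A grid search over $\mathrm U(4)$ completes the update. With $\operatorname{poly}(n,D,1/\lambda)$ shots and time, all updates meet the tolerance with probability at least $1-1/(3n)$.

### 2.3 Classical surrogates

**Definition 2 (Surrogate learner).** A surrogate learner with budget $T$ has unlimited classical computing power. It accesses the training and test states in two stages.

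1. It measures $T$ copies of each state, one copy at a time, with arbitrary $n$-qubit measurements. Each measurement may depend on the questions, the training labels, shared randomness and earlier outcomes *on that same state*.
2. It applies single-qubit measurements to $T$ further copies of each state, in any order. These may depend on everything seen so far.

The first stage includes classical shadows of any depth. It is a single-copy version of the measure-first model of Ref. [11]. The second stage lets the learner return to the laboratory after studying the data, but without entangling gates.

## 3 Trainability and simulability of the HEA

### 3.1 Review of the literature

Shallow circuits can avoid barren plateaus beyond one dimension [12], where their light cones are too large for direct simulation. This does not show that training reaches a circuit that is hard to simulate. Typical initial circuits are easy to approximate [8], and shallow landscapes can have many traps [13, 14].

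The closest separations take a different route. Gyurik, Molteni and Dunjko [11] separate fully quantum from measure-first learners on a sampling task. Their lower bound allows collective measurements, and their quantum learner builds a purpose-made circuit from a string contained in the labels. Gil-Fuster et al. [15] give trainable models that cannot be dequantized under complexity assumptions, by planting a hard computation in the architecture. They raise the question of more generic circuits. Dedicated algorithms can learn random shallow circuits [16, 17], but these do not train a randomly initialized ansatz.

To our knowledge, no earlier work combines a training guarantee for the randomly initialized shallow HEA with a superpolynomial separation.

### 3.2 A source of trainability: light rays

If every gate is a SWAP, the qubit starting at $j$ travels along a straight *line* to a site $\pi(j)$. In each layer of direction $\mu$, it moves by $+e_\mu$ if $j_\mu$ is even and by $-e_\mu$ otherwise. We name each line by its starting site. In layer $dr+\mu$, the lines that meet are exactly the pairs

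$$
\{j,\ j+(2r+1)e_\mu\},\qquad j_\mu\text{ even}.\tag{1}
$$

Write each gate of a general HEA as $\mathrm{SWAP}\cdot h$, and commute the SWAPs to the end. What remains is a circuit $W$ of gates $h$ acting on the pairs (1), with

$$
U^\dagger\sigma^a_{\pi(j)}U=W^\dagger\sigma^a_jW .
$$

This change of variables affects neither the Haar measure nor Algorithm 1.

Each line lies on the edge of its own light cone. As a result, the correlations between its two ends are a product of $D$ matrices of size $3\times3$, one for each gate (Lemma 2). This factorization is known from Bertini, Kos and Prosen [18], and light-cone edges were used for learning in Ref. [16].

As a toy task, suppose we reward each line for transmitting its input qubit. At a random initialization the signal has size $2^{-O(D)}$, which is resolvable at logarithmic depth. The best choice of each $h$ is a tensor product of single-qubit gates, and its two factors serve the two lines separately. The lines therefore never compete, and one sweep removes all the initial scrambling. We will use this effect to isolate a tree of gates inside the brickwork.

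## 4 HEA and the role of dimension

### 4.1 What an area law allows a surrogate to do

Let $\partial\Lambda$ be the set of lattice edges leaving a region $\Lambda$. Let $S_\alpha$ be the Rényi entropy in bits, so that $S_0$ is the logarithm of the rank.

**Definition 3 (Area law).** A state obeys an $(\alpha,c)$ area law if $S_\alpha(\psi_\Lambda)\le c|\partial\Lambda|$ for every set of sites $\Lambda$. It obeys a *strict* area law if this holds with $\alpha=0$ and $c=1$.

This is the usual geometric notion, rather than the geometry-free one of Ref. [4].

**Theorem 1 (Surrogates for area-law data).** *Fix $d\ge1$, $0\le\alpha<1$ and $c>0$. Let $|\psi_s\rangle$ obey an $(\alpha,c)$ area law, and let $O_s$ be a single-qubit Pauli operator. With probability at least $1-\delta$, the outcomes of*

$$
2^{O(R^{d-1})}\operatorname{poly}(R/\epsilon)\log(2/\delta)
$$

*nonadaptive single-copy measurements determine $L_s(\boldsymbol\theta)$ to accuracy $\epsilon$, simultaneously for all $\boldsymbol\theta$.*

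The proof is in App. A. The cost is set by the surface of the light cone, rather than its volume. The theorem does not bound the classical running time.

### 4.2 A family of trainable tasks

For the construction, let $d\ge2$, $R\ge d$ and $\ell\ge4R^{d-1}$. The last two conditions hold for shallow HEAs when $n$ is large.

A line is *active*, of level $i\in\{0,\dots,d\}$, if it starts at

$$
(2r_1+1,\dots,2r_i+1,0,\dots,0),\qquad R>r_1>\dots>r_i,
$$

where $r_i\ge1$ if $0<i<d$, and $r_d=0$ if $i=d$. All other lines are *passive*. The *root* is the line $0$. The parent of an active line of level $i\ge1$ is obtained by setting its $i$-th coordinate to zero.

Two lines that meet differ in one coordinate and have opposite parities there. Hence two active lines meet only if they are child and parent. We call the gate at such a meeting a *tree gate*. Equation (1) gives three facts.

- A line $j$ of level $i\ge1$ meets its parent once, in layer $t(j)=dr_i+i$.
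- This happens after $j$ has met all its own children.
- Layer $D$ contains no tree gate. We set $t(0)=D$.

There are

$$
k=\binom{R-1}{d-1}
$$

lines of level $d-1$, each with exactly one child. The number $m$ of active lines satisfies $2k+1\le m\le2R^{d-1}$.

A *target* $V$ is a circuit on the lines whose tree gates are arbitrary and whose other gates are identities. For each line $j$ and each $a\in\{1,2,3\}$, a sample with question $\sigma^a_{\pi(j)}$ is drawn as follows. First choose $y=\pm1$ uniformly.

- If $j$ is passive, put qubit $j$ in the $y$-eigenstate of $\sigma^a$.
- If $j$ is active, put the $m$ active qubits in a Haar-random state of the $y$-eigenspace of $V^\dagger\sigma^a_jV$.

The remaining qubits are put in a uniformly random computational basis state. Given $y$, the average state is in both cases

$$
(\mathbb 1+yV^\dagger\sigma_j^aV)/2^n .\tag{2}
$$

It remains to say how often each question appears. Let $C$ be a sufficiently large absolute integer constant, and set

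$$
\eta=(n2^D)^{-C},\qquad
w_j=\begin{cases}1&j\text{ passive},\\ 16^{-t(j)}\eta/n&j\text{ active}.\end{cases}
$$

The training set contains $Nw_j/w_0$ independent samples for each question $\sigma^a_{\pi(j)}$. Thus each root question appears $N$ times, and $|\mathcal S|=N\operatorname{poly}(n,2^D)$. These numbers do not depend on $V$.

By Eq. (2), the loss averaged over training sets is $\bar L=-F/\sum_jw_j$, where

$$
F=\sum_jw_jf_j,\qquad
f_j=\frac13\sum_{a=1}^3\langle W^\dagger\sigma^a_jW,\ V^\dagger\sigma^a_jV\rangle .\tag{3}
$$

This is a weighted form of the local compiling cost of Ref. [19]. The frequent, easy questions lead the optimizer to the rare, hard ones, in the spirit of staircase learning in classical networks [20].

**Proposition 1.** *Every data state obeys a strict area law. Moreover, for Haar-random gates, $\operatorname{Var}[\bar L]\ge5^{-D}/(9n^2)$.*

The proof is in App. B. The area law holds because all entanglement is confined to two adjacent hyperplanes, an idea taken from Ref. [5]. The variance bound shows that the loss does not concentrate exponentially at logarithmic depth. In fact, training converges.

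**Theorem 2 (Training from random gates).** *Let $V$ be any target, and set $N=\eta^{-5}$ and $\lambda=\eta^2/(2n)$. Algorithm 1 uses $\operatorname{poly}(n,2^D)$ time and copies. With probability at least $1-1/n$, it returns a circuit with the following property: for every question, one shot on a fresh sample gives the correct label with probability at least $1-1/n$.*

The proof is in App. C. The first sweep makes every non-tree gate nearly a tensor product. The second learns the tree. The main difficulty is to keep the growth of errors to a constant factor per layer, since a polynomial factor would cost superpolynomial time.

### 4.3 Tasks that defeat surrogate learners

Consider the two-qubit operator

$$
A=\tfrac12(X\otimes X-Y\otimes Y+Z\otimes\mathbb 1-\mathbb 1\otimes Z).
$$

It is traceless and squares to the identity, so it is unitarily equivalent to $Z\otimes\mathbb 1$. We draw a *hard target* as follows.

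1. For each line $x$ of level $d-1$, let $A_x$ be $A$ conjugated by two independent, uniformly random single-qubit Clifford gates. On $x$ and its child, place a gate $G_x$ with $G_x^\dagger Z_xG_x=A_x$.
2. Make every other tree gate a CNOT, with the child as control and the parent as target.
3. Draw a uniform bit $\beta$, and follow the last tree gate by $X^\beta$ on the root.

Propagating $Z_0$ backwards through the CNOTs gives

$$
V^\dagger Z_0V=(-1)^\beta\bigotimes_{\text{level}(j)\le d-2}Z_j\ \otimes\bigotimes_{\text{level}(x)=d-1}A_x .\tag{4}
$$

The operator $V^\dagger Y_0V$ is the same, with $Y_0$ in place of $Z_0$. For every other question, $V^\dagger\sigma^a_jV$ does not depend on $\beta$.

**Theorem 3 (Lower bound for surrogates).** *For any $N\ge1$, a surrogate learner with budget $T$ answers the question $Z_{\pi(0)}$ correctly with probability at most*

$$
\tfrac12+9NT\,2^{-k/2},
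$$

*on average over hard targets. This remains true if, after the first stage, the learner is given one of the following:*

*(a) a description of $V$;*

*(b) a complete classical description of the test state.*

The proof is in App. D. Combining the theorems gives our main conclusion.

**Corollary 1 (The Goldilocks regime).** *Consider shallow HEAs with single-qubit observables.*

*(i) Let $d\ge3$. On the strictly area-law tasks given by hard targets, with $N=\eta^{-5}$, Algorithm 1 reaches accuracy $1-1/n$ on every question with high probability and at polynomial cost. The least budget with which a surrogate learner reaches average accuracy $0.6$ on the question $Z_{\pi(0)}$ is $n^{\Theta(\log^{d-2}n)}$.*

*(ii) Let $d\le2$. For any polynomial-size dataset with a fixed $(\alpha,c)$ area law, $\alpha<1$, a polynomial budget determines all outputs and the entire loss landscape to any inverse-polynomial accuracy, with high probability.*

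*Proof.* Part (ii) is Theorem 1 with a union bound over samples. In part (i), the claim about Algorithm 1 is Theorem 2. The lower bound is Theorem 3, since $k=\Theta(\log^{d-1}n)$ and $N=\operatorname{poly}(n)$.

For the upper bound, apply Theorem 1 to every sample with $\epsilon=\lambda/4$. Run Algorithm 1 on the resulting classical estimates, and predict the sign of the estimated test output. When training succeeds, Markov's inequality gives $y_sL_s\ge1/2$ on a fresh sample with probability at least $1-4/n$. ∎

## 5 Implications of our results

### 5.1 Implications for QML

The hard tasks exclude two common ways of removing the quantum circuit from a learning pipeline. By Theorem 3(a), a surrogate learner cannot make predictions even when it is told the target after its first stage. By Theorem 3(b), one cannot train with a surrogate learner and use a quantum computer only for prediction. The HEA does both at polynomial cost, and it never holds more than one copy of a state.

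### 5.2 Implications for classical simulation

Our model starts at a random circuit, where average-case approximations apply [8]. Two sweeps later, it measures the operator (4), which has weight $\Theta(\log^{d-1}n)$. For $d\ge3$, polynomially many single-copy shadows cannot predict this operator. A generic optimizer can therefore take the plain HEA from a typical point to one where shadow-based simulation fails.

This limits the link between trainability and simulability proposed in Ref. [9], when data acquisition is of the kind in Definition 2. Some restriction on data acquisition is necessary, since an unrestricted quantum stage could run the HEA itself.

## 6 Discussion and conclusions

The results come from comparing two costs. Training in our tasks must resolve a signal along a light ray, which costs $2^{O(D)}$. A surrogate must account for the entanglement across the surface of the light cone, which costs $2^{\Theta(D^{d-1})}$ in the worst case. These costs separate superpolynomially from three dimensions onward.

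The construction has limitations. The polynomials have large degree, the gates are noiseless, and the hard question makes up an inverse-polynomial fraction of the training set. The hard states are Haar-random in a subspace of $\Theta(\log^{d-1}n)$ qubits, and we do not claim that they can be prepared efficiently. The lower bound does not cover collective measurements on many copies.

Two questions remain open. The first is whether gradient descent on all gates at once can replace the sweeps. The second is whether two dimensions allow an advantage in running time, which Theorem 1 does not exclude.

## A Proof of Theorem 1

We combine matrix product truncation [21] with selection from a net by classical shadows, as in Ref. [22]. Since $S_{1/2}\le S_0$, we may assume $\alpha>0$.

The backward light cone of $O_s$ lies in a cube $Q$ with $p=(2R+1)^d$ sites. It suffices to learn the marginal $\psi_Q$ to trace-norm error $\epsilon$. Put $\epsilon'=\epsilon/16$. Trace distance below means half the trace norm.

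**Truncation.** Order $Q$ lexicographically. Each initial segment meets every axis-parallel row of $Q$ in an interval, so it has at most $2d(2R+1)^{d-1}$ boundary edges. Its entropy $S_\alpha$ is therefore at most $S=2cd(2R+1)^{d-1}$.

Let $p_1\ge p_2\ge\cdots$ be the spectrum of such a segment, and let $z=\sum_ip_i^\alpha\le2^{(1-\alpha)S}$. For $i>\chi$ we have $p_i\le(z/\chi)^{1/\alpha}$. Hence

$$
\sum_{i>\chi}p_i\le z\,(z/\chi)^{(1-\alpha)/\alpha}\le(2^S/\chi)^{(1-\alpha)/\alpha}.
$$

Treat the complement of $Q$ as one final site. Successive Schmidt truncation gives a vector of rank at most $\chi$ across all $p$ cuts, with squared error at most twice the sum of these tails [21]. For

$$
\chi=\left\lceil2^S(2p/\epsilon'^2)^{\alpha/(1-\alpha)}\right\rceil,
$$

the normalized vector is within trace distance $\epsilon'$ of $\psi$.

**A net.** The marginal of that vector on $Q$ has the form $J\omega J^\dagger$. Here $\omega$ is a state of dimension at most $\chi$, and $J$ is a composition of $p$ isometries, each of size at most $2\chi\times\chi$. Discretize each isometry to operator-norm accuracy $\epsilon'/(2p)$, and $\omega$ to trace distance $\epsilon'/2$. This gives a fixed set $\mathcal N$ of states of rank at most $\chi$, with

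$$
\log|\mathcal N|=O\big(p\chi^2\log(p/\epsilon')\big).
$$

Some $\rho_0\in\mathcal N$ is within trace distance $2\epsilon'$ of $\psi_Q$.

**Selection.** For each pair in $\mathcal N$, take the projector onto the positive part of their difference. It has rank at most $2\chi$. By Ref. [6], $O(b\log(2M/\delta)/\epsilon'^2)$ random Clifford measurements estimate any $M$ observables with $\operatorname{Tr}O^2\le b$ to accuracy $\epsilon'$, with probability at least $1-\delta$. Apply this on $Q$ to all these projectors.

Output the state $\hat\rho\in\mathcal N$ whose largest disagreement with the estimates is smallest. This disagreement is at most $3\epsilon'$ for $\rho_0$, and hence for $\hat\rho$. The projector for the pair $(\hat\rho,\rho_0)$ shows that their trace distance is at most $6\epsilon'$. Thus $\|\hat\rho-\psi_Q\|_1\le16\epsilon'=\epsilon$. Substituting $\chi$ gives the stated number of measurements. ∎

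## B Proof of Proposition 1

Each data state is a tensor product of a state of the active qubits and single-qubit states. If $|\partial\Lambda|\ge\ell$, then $S_0(\psi_\Lambda)\le m\le|\partial\Lambda|$.

Otherwise, one of the $\ell$ hyperplanes $z_d=\text{const}$ contains no edge of $\partial\Lambda$. Being connected, it lies entirely inside or entirely outside $\Lambda$. Passing to the complement if needed, assume it lies outside.

Consider a column in direction $d$ that contains an active site of $\Lambda$. It is a cycle that also leaves $\Lambda$, so it contains at least two boundary edges. It contains at most two active sites, because these have $z_d\in\{0,1\}$. Hence $\Lambda$ contains at most $|\partial\Lambda|$ active sites, which proves the area law.

For the variance, apply a Haar-random single-qubit gate at the output of line $j$. This preserves the law of the circuit, averages $f_j$ to zero, and fixes every other $f_i$. The $f_j$ are therefore centered and uncorrelated.

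For a Haar-random gate, the matrix $M$ of App. E satisfies $\mathbb E[M_{ab}M_{a'b'}]=\delta_{aa'}\delta_{bb'}/15$. Lemma 2 then gives $\mathbb E f_j^2=(3/15)^D/9$ for passive $j$. Since $\sum_jw_j\le n$, the bound follows. ∎

## C Proof of Theorem 2

We use Lemmas 1 and 2 from App. E.

### C.1 Reduction to the average loss

Each term of the loss is $2$-Lipschitz in each of the $nD/2$ gates. Hoeffding's inequality and a union bound over a net of circuits give

$$
\sup_{\boldsymbol\theta}|L-\bar L|\le\eta^2/(4n)
$$

with probability at least $1-1/(3n)$, once $|\mathcal S|$ exceeds a constant times $n^3D\eta^{-4}\log(nD/\eta)$. This holds for large $C$, since $|\mathcal S|\ge\eta^{-5}$.

Condition on this event and on all updates meeting the tolerance. Since $\sum_jw_j\le n$, *every update maximizes $F$ over the current gate to within $\eta^2$.*

Let $M_{j,t}$ be the matrix $M$ of the $t$-th gate on line $j$, with $j$ as the first qubit. Take $c_0$ from Lemma 1 and set

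$$
\gamma=(3n^2c_0^D)^{-4},\qquad \nu=6\sqrt{\eta/\gamma}.
$$

By independence and Markov's inequality, $\Pr[\prod_t\det M_{j,t}<\gamma]\le\gamma^{1/4}c_0^D$ at initialization. So, with probability at least $1-1/(3n)$, the initial gates satisfy

$$
\prod_{t=1}^D\det M_{j,t}\ge\gamma\qquad\text{for all }j.\tag{5}
$$

We condition on this too. The rest of the proof is deterministic. For large $C$ we have $\eta\le\nu\le1/(2D)$.

### C.2 Passive lines

**Claim.** *After any update of a non-tree gate, that gate is within $\nu$ of a tensor product of single-qubit unitaries. For each passive line through it, the matrix $M$ has least singular value at least $1-\nu$.*

We argue by induction over updates. Let $h$ be the current gate, in layer $t$, and let $j$ be a passive line through it. Since $V^\dagger\sigma^a_jV=\sigma^a_j$, Lemma 2 gives

$$
f_j=\tfrac13\operatorname{Tr}[M(h)E],\qquad
E=(M_{j,t-1}\cdots M_{j,1})(M_{j,D}\cdots M_{j,t+1}).
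$$

The least singular value of a contraction is at least its determinant. Equation (5) controls the factors not yet updated, and the induction hypothesis controls the others. Therefore

$$
s_{\min}(E)\ge(1-\nu)^D\gamma\ge\gamma/2 .
$$

By Lemma 1(i), $\det E>0$. We can thus write $E=HO$ with $H$ positive definite and $O\in\mathrm{SO}(3)$. The matrix $\hat M=OM(h)$ is a contraction, so the symmetric part of $\mathbb 1-\hat M$ is positive semidefinite. It follows that

$$
\operatorname{Tr}H-3f_j=\operatorname{Tr}[(\mathbb 1-\hat M)H]\ge\frac\gamma2\,(3-\operatorname{Tr}\hat M)\ge0.\tag{6}
$$

The maximum of $f_j$ is therefore $\operatorname{Tr}H/3$. It is attained by every product gate whose factor on $j$ implements $O^{-1}$. If both lines of the gate are passive, a single product gate attains both maxima. No other passive term depends on $h$, and the active terms have total weight at most $\eta$. Hence the update achieves

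$$
f_j\ge\tfrac13\operatorname{Tr}H-\eta^2-2\eta\ge\tfrac13\operatorname{Tr}H-3\eta.\tag{7}
$$

Equation (6) now gives $3-\operatorname{Tr}\hat M\le18\eta/\gamma=\nu^2/2$. Let the single-qubit unitary $o$ implement $O$. Lemma 1(ii), applied to $(o\otimes\mathbb 1)h$, shows that $h$ is within $\nu$ of a product gate. Also, in Frobenius norm,

$$
\|\mathbb 1-\hat M\|_F^2\le2(3-\operatorname{Tr}\hat M)\le\nu^2 ,
$$

so $s_{\min}(M(h))\ge1-\nu$. This proves the claim.

During the second sweep, all factors of $E$ have been updated, so $s_{\min}(E)\ge1-D\nu$. By Eq. (7), the final circuit satisfies

$$
f_j\ge1-D\nu-3\eta\qquad\text{for passive }j.\tag{8}
$$

### C.3 Tree gates

Consider the second sweep. We assume nothing about the tree gates left by the first.

Whenever a non-tree gate is updated, fix a product gate within $\nu$ of it. The *rounded circuit* uses these product gates in place of the non-tree gates. Rounding changes each $f_i$ by at most $nD\nu$.

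**Frames.** For the analysis, give each line $x$ a single-qubit unitary $u_x$, its *frame*, equal to $\mathbb 1$ at the start of the sweep. When a non-tree gate is processed, multiply the frames of its two lines on the left by its rounded factors.

Let $v$ be a tree gate, with child $j$, parent $p$ and target gate $V_v$. We will show that its updated value is within some $\delta_v$ of a *corrected gate*

$$
h_v^\circ=(u_j'\otimes u_p')\,V_v\,(u_j\otimes u_p)^\dagger ,\tag{9}
$$

and we then take $u_j',u_p'$ as the new frames. The frames telescope. Thus the rounded and corrected gates processed so far multiply to the corresponding part of $V$, followed by $\bigotimes_xu_x$.

**Isolating one gate.** Let $\Lambda_v$ consist of $p$, the children of $p$ that meet it no later than $v$, and all their descendants. Let $\mathcal C_v$ be the set of tree gates inside $\Lambda_v$. The already processed tree gates that touch $\Lambda_v$ are exactly those of $\mathcal C_v\setminus\{v\}$. No tree gate outside $\mathcal C_v$ touches $\Lambda_v\setminus\{p\}$.

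We may therefore write the rounded circuit and the target as

$$
W'\,h\,W_-,\qquad V'\,V_v\,V_- .
$$

Here $h$ is the gate at $v$, and $W_-,V_-$ are the processed parts on $\Lambda_v$. On $\Lambda_v\setminus\{p\}$, the circuit $W'$ acts by single-qubit gates and $V'$ acts trivially.

Correcting the tree gates of $W_-$ turns it into $W_-^\circ=(\bigotimes_{x\in\Lambda_v}u_x)V_-$, with

$$
\|W_--W_-^\circ\|\le\epsilon_v:=\sum_{v'\in\mathcal C_v\setminus\{v\}}\delta_{v'} .
$$

Let $\Phi(h)$ be the active part of $F$ in the rounded circuit. Let $\Phi^\circ(h)$ be the same quantity with $W_-^\circ$ in place of $W_-$.

**Which terms depend on $h$.** The tree gates in the future of $v$ form one chain leading to the root, with strictly increasing layers. Each is the last tree gate of its child line. Hence only $f_j$ and the terms $f_i$ with $i\in\mathcal J$ can depend on $h$, where $\mathcal J$ consists of these child lines and the root. The values $t(i)$ for $i\in\mathcal J$ are distinct and exceed $t(j)$. Therefore

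$$
\sum_{i\in\mathcal J}w_i\le w_j/15.\tag{10}
$$

**The corrected objective.** Let $o$ be the action of $W'$ on line $j$, and define

$$
\hat h=(o\otimes\mathbb 1)\,h\,(u_j\otimes u_p)V_v^\dagger .
$$

In $\Phi^\circ$ we have $f_j=\operatorname{Tr}M(\hat h)/3$.

For $i\in\mathcal J$, the operators $W'^\dagger\sigma^a_iW'$ and $V'^\dagger\sigma^a_iV'$ act trivially on $\Lambda_v\setminus\{p\}$. With the channel $\mathcal E$ of App. E acting on line $p$, it follows that

$$
f_i=\frac13\sum_a\big\langle W'^\dagger\sigma^a_iW',\ (\mathcal E_{\hat h}\otimes\mathrm{id})(V'^\dagger\sigma^a_iV')\big\rangle .\tag{11}
$$

Now let $h$ be the gate chosen by the update, and write $\operatorname{Tr}M(\hat h)=3-4q$. Lemma 1(ii) supplies a gate $\mathbb 1\otimes u$ within $\delta_v:=\sqrt{8q}$ of $\hat h$. The corresponding gate

$$
h^\circ=(o^\dagger\otimes u)V_v(u_j\otimes u_p)^\dagger
$$

has the form (9), and $\|h-h^\circ\|\le\delta_v$.

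Passing from $h$ to $h^\circ$ raises $f_j$ by $4q/3$. By Eq. (11) and Lemma 1(ii), it changes each $f_i$ with $i\in\mathcal J$ by at most $4q$. Equation (10) gives

$$
\Phi^\circ(h^\circ)-\Phi^\circ(h)\ge w_j\left(\frac{4q}3-\frac{4q}{15}\right)\ge\frac{w_j\delta_v^2}{8}.\tag{12}
$$

**Comparison with the true objective.** By Lemma 2, the passive terms of the true $F$ do not depend on $h$. Near-optimality of the update and the rounding bound give

$$
\Phi(h^\circ)-\Phi(h)\le\eta^2+2\eta nD\nu\le3\eta nD\nu.\tag{13}
$$

Each $f_i$ is bilinear in the two maps "conjugate by $h$" and "conjugate by $W_-$". Conjugations by unitaries at distance $s$ differ by at most $2s$ as maps on Hilbert–Schmidt space. The terms that depend on $h$ have total weight at most $2w_j$. Hence

$$
\big|[\Phi(h^\circ)-\Phi(h)]-[\Phi^\circ(h^\circ)-\Phi^\circ(h)]\big|\le8w_j\epsilon_v\delta_v.\tag{14}
$$

Combine Eqs. (12)–(14) with $w_j\ge16^{-D}\eta/n$, and put $\zeta^2=24n^2D16^D\nu$. We obtain $\delta_v^2\le64\epsilon_v\delta_v+\zeta^2$, and so

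$$
\delta_v\le64\epsilon_v+\zeta .
$$

**Summing the errors.** Let $e_v=\epsilon_v+\delta_v$. The set $\mathcal C_v\setminus\{v\}$ is the disjoint union of $\mathcal C_{v_1}$ and $\mathcal C_{v_2}$, where $v_1,v_2$ are the preceding tree gates on $j$ and $p$. An absent predecessor contributes nothing. Thus

$$
e_v\le65(e_{v_1}+e_{v_2})+\zeta .
$$

By induction, $e_v\le131^t\zeta$ for a gate in layer $t$. For the last tree gate of the root, $\mathcal C_v$ contains every tree gate. The first $D-1$ updated layers are therefore within

$$
\epsilon_*=131^D\zeta+nD\nu
$$

of $(\bigotimes_xu_x)V$ in operator norm.

### C.4 The last layer

In layer $D$, an active line $j$ meets a passive line $i$. Only $f_j$ and $f_i$ depend on this gate, and they depend on no other gate of the layer.

Compare the update with the product gate that applies $u_j^\dagger$ to line $j$ and maximizes $f_i$ as in Sec. C.2. That gate achieves $f_j\ge1-2\epsilon_*$. The update cannot exceed it on $f_i$, so

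$$
f_j\ge1-2\epsilon_*-\eta^2/w_j\ge1-2\epsilon_*-n16^D\eta.\tag{15}
$$

Every error term in Eqs. (8) and (15) is at most $(n2^D)^{O(1)}\eta^{1/4}$, with an absolute implied constant. For large $C$, we thus have $f_j\ge1-1/(2n)$ for all lines.

By Eq. (2), one shot on the question $\sigma^a_{\pi(j)}$ errs with probability

$$
\tfrac12\big(1-\langle W^\dagger\sigma^a_jW,V^\dagger\sigma^a_jV\rangle\big)\le\tfrac32(1-f_j)\le\frac1n .
$$

The three events on which we conditioned fail with total probability at most $1/n$. ∎

## D Proof of Theorem 3

We use methods from single-copy learning bounds [23] and data hiding [24]. We may assume $T\le2^{k/2}$, since otherwise the bound is trivial.

Call the $2N$ training samples with questions $Y_{\pi(0)}$ and $Z_{\pi(0)}$ *hard*. In case (a), call the test sample hard as well. In the *null experiment*, the active qubits of every copy of a hard sample are replaced by the maximally mixed state.

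In the null experiment, the learner succeeds with probability exactly $1/2$. In case (a), nothing it sees depends on the test label $y$. In case (b), everything it sees depends on $(y,\beta)$ only through $(-1)^\beta y$, which is independent of $y$.

It remains to bound the total variation distance between the two experiments. Fix the target, all labels, the learner's randomness, all states that are not hard, and the passive qubits of the hard states. We average over these at the end. For a hard sample, let $B$ be its operator $V^\dagger Y_0V$ or $V^\dagger Z_0V$.

**Step 1: pure states to mixed states.** Let $\psi$ be Haar-random in a subspace of dimension $K$ with projector $\Pi$. For positive semidefinite operators $E_1,\dots,E_p$, we claim that

$$
\mathbb E\prod_{i=1}^p\langle\psi|E_i|\psi\rangle\ge\left(1-\frac{p^2}{2K}\right)\prod_{i=1}^p\frac{\operatorname{Tr}[E_i\Pi]}K.\tag{16}
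$$

By linearity, take $E_i=|v_i\rangle\langle v_i|$. The left side is the permanent of the matrix $(\langle v_i|\Pi|v_{i'}\rangle)$, divided by $K(K+1)\cdots(K+p-1)$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [25]. This proves Eq. (16).

The learner never acts jointly on two copies. The probability of a complete transcript is therefore a product of one such factor per copy. Apply Eq. (16) with $p=2T$ and $K=2^{m-1}\ge4^k$. Replacing all copies of a hard sample by $(\mathbb 1+yB)/2^m$ costs at most $2T^24^{-k}$ in total variation.

**Step 2: single-qubit measurements.** Let $\Gamma$ denote transposition of the level-$d$ qubits. The operator $A^\Gamma$ vanishes on $|00\rangle$ and $|11\rangle$. On the span of $|01\rangle$ and $|10\rangle$ it equals

$$
\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

Hence $\|A^\Gamma\|_1=2\sqrt2$. Local conjugations preserve this norm, so Eq. (4) gives $\|B^\Gamma\|_1=2^m2^{-k/2}$.

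Replace the second-stage copies of hard samples by maximally mixed states, one at a time. With the other copies fixed, any event has probability $\operatorname{Tr}[E\rho]$ as a function of the state $\rho$ of the current copy. Both $E$ and $\mathbb 1-E$ are sums of tensor products of positive single-qubit operators. Thus $0\le E^\Gamma\le\mathbb 1$. Since $B^\Gamma$ is traceless, each replacement changes the probability by at most

$$
2^{-m}\big|\operatorname{Tr}[E^\Gamma B^\Gamma]\big|\le\tfrac12\,2^{-k/2}.
$$

**Step 3: arbitrary single-copy measurements.** Averaging over the two Clifford gates gives

$$
\mathbb E[A_x\otimes A_x]=\sum_{P\ne\mathbb 1}c_P\,P\otimes P ,
$$

where $P$ runs over two-qubit Pauli operators. Here $c_P=1/12$ if $P$ has weight one, and $c_P=1/18$ if it has weight two.

Write $B=B'\otimes\bigotimes_xA_x$, with $B'$ a signed Pauli operator. For any fixed unit vector $\phi$,

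$$
\mathbb E\langle\phi|B|\phi\rangle^2\le12^{-k}\sum_P\langle\phi|B'\otimes P|\phi\rangle^2\le12^{-k}4^k=3^{-k}.
$$

The sum runs over Pauli operators on the $2k$ paired qubits. The second inequality is Parseval's identity for the partial trace of $B'|\phi\rangle\langle\phi|$ onto those qubits, which has trace norm at most one.

Decomposing each effect into eigenvectors, every measurement $\{E_o\}$ chosen independently of the Clifford gates satisfies

$$
\mathbb E\ \tfrac12\sum_o2^{-m}\big|\operatorname{Tr}[E_oB]\big|\le\tfrac12\,3^{-k/2}.\tag{17}
$$

Replace the first-stage copies of a hard sample by maximally mixed states, in the order in which they are measured. When a copy is replaced, all earlier copies of that sample are already maximally mixed. By Definition 2, the measurement on the current copy is then independent of the Clifford gates. So Eq. (17) bounds the average cost of the replacement. Later processing cannot increase this cost, even if it depends on $V$.

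**Conclusion.** There are at most $2N+1\le3N$ hard samples. The average total variation distance is therefore at most

$$
3N\left(2T^24^{-k}+\tfrac T2\,2^{-k/2}+\tfrac T2\,3^{-k/2}\right)\le9NT\,2^{-k/2}.\qquad∎
$$

## E Useful lemmas

For a two-qubit gate $h$, define a real $3\times3$ matrix and a single-qubit channel by

$$
M(h)_{ab}=\langle\sigma^a\otimes\mathbb 1,\ h(\sigma^b\otimes\mathbb 1)h^\dagger\rangle,\qquad
\mathcal E_h(P)=\tfrac12\operatorname{Tr}_1[h(\mathbb 1\otimes P)h^\dagger].
$$

If the single-qubit unitary $o$ implements $O\in\mathrm{SO}(3)$ on the Bloch sphere, then $M((o\otimes u)h)=OM(h)$ and $M(h(o\otimes u))=M(h)O$.

**Lemma 1 (Two-qubit gates).**

*(i) $M(h)$ is a contraction with $\det M(h)\ge0$. For Haar-random $h$, the constant $c_0:=\mathbb E[(\det M(h))^{-1/4}]$ is finite.*

*(ii) Write $\operatorname{Tr}M(h)=3-4q$. There is a single-qubit unitary $u$ with $\|h-\mathbb 1\otimes u\|\le\sqrt{8q}$ such that the map $P\mapsto\mathcal E_h(P)-uPu^\dagger$ has norm at most $4q$ on Hilbert–Schmidt space. The same bound holds after tensoring this map with an identity map.*

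*Proof.* (i) The matrix $M(h)$ is a block of the orthogonal Pauli transfer matrix of $h$, so it is a contraction. By the Cartan decomposition, $h$ equals

$$
\exp\Big(\tfrac i2\sum_a\varphi_a\,\sigma^a\otimes\sigma^a\Big)
$$

up to product gates on both sides. For this gate, direct conjugation gives

$$
M=\operatorname{diag}(\cos\varphi_2\cos\varphi_3,\ \cos\varphi_1\cos\varphi_3,\ \cos\varphi_1\cos\varphi_2).
$$

Hence $\det M(h)=\prod_a\cos^2\varphi_a$. Under the Haar measure, the angles have a bounded density on a bounded domain [26]. Since $|\cos\varphi|^{-1/2}$ is locally integrable, $c_0$ is finite.

(ii) Expand $h=\mathbb 1\otimes h_0+\sum_{a=1}^3\sigma^a\otimes h_a$. Then $\sum_{a=0}^3\|h_a\|_2^2=1$ and $\operatorname{Tr}M(h)=4\|h_0\|_2^2-1$. Thus $q=\sum_{a\ge1}\|h_a\|_2^2$.

The operator $h_0=\tfrac12\operatorname{Tr}_1h$ is a contraction. Write $h_0=u|h_0|$ with $u$ unitary. Its singular values $s_1,s_2\le1$ satisfy $s_1^2+s_2^2=2-2q$, so

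$$
\|h-\mathbb 1\otimes u\|_2^2=2-s_1-s_2\le2q .
$$

On two qubits $\|\cdot\|\le2\|\cdot\|_2$, which gives the first bound.

Next, $\mathcal E_h(P)=\sum_{a=0}^3h_aPh_a^\dagger$. The terms with $a\ge1$ form a map of norm at most $\sum_{a\ge1}\|h_a\|^2\le2q$. The self-adjoint map $P\mapsto|h_0|P|h_0|-P$ has eigenvalues $s_is_{i'}-1$, each of modulus at most $2q$. Adding the two contributions gives $4q$. Tensoring with an identity does not change a Hilbert-space operator norm. ∎

**Lemma 2 (Light rays; cf. Ref. [18]).** *Let $h_1,\dots,h_D$ be the gates on line $j$, each written with $j$ as its first qubit. For all values of the other gates,*

$$
\langle W^\dagger\sigma^a_jW,\ \sigma^b_j\rangle=\big(M(h_D)\cdots M(h_1)\big)_{ab}.
$$

*Proof.* Work on the physical lattice. Let $z_t$ be the position of line $j$ after $t$ layers, and let $P_t$ be $\sigma^b_{z_0}$ evolved forward through those layers. Define $c_t\in\mathbb R^3$ by $c_t^a=\langle\sigma^a_{z_t},P_t\rangle$.

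The line moves monotonically in each coordinate, by at most $R\le\ell/4$ steps. Hence $z_t$ is at lattice distance exactly $t$ from $z_0$. Each layer spreads an operator by at most one step, so $P_{t-1}$ acts trivially on $z_t$.

The $t$-th gate on the line is $\mathrm{SWAP}\cdot h_t$, acting on $z_{t-1}$ and $z_t$. Only Pauli components of $P_{t-1}$ supported within these two sites can contribute to $c_t$. Since $P_{t-1}$ is traceless and trivial on $z_t$, those components are $\sum_ac_{t-1}^a\sigma^a_{z_{t-1}}$. Therefore $c_t=M(h_t)c_{t-1}$, and iteration proves the lemma. ∎
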